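\documentclass[a4paper,10pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\mon}{\mathbf{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A short proof of the sparse flat rank theorem]{A short proof of the flat rank theorem for moment relaxations with correlative sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

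\begin{document}

\begin{abstract}
Fantuzzi and Fuentes showed that a correlatively sparse vector of pseudo-moments has an atomic representing measure if its cliques have the running intersection property and its clique and overlap moment matrices are flat. We give a short proof of this theorem that uses only linear algebra. We find one common zero of the kernels of the moment matrices, subtract a point mass there until a rank drops, and observe that the remainder is still flat. The flat extension theorem, the uniqueness of representing measures and the gluing of marginals are not needed. The proof also gives a sharp upper bound on the number of atoms required.
\end{abstract}

\maketitle

\section{Introduction}

Moment relaxations replace a polynomial optimization problem (POP) by a sequence of semidefinite programs, whose size can be greatly reduced when the variables interact only in small groups \cite{Waki,Lasserre}. Such a relaxation is exact if its solution consists of the moments of a measure on the feasible set. Fantuzzi and Fuentes \cite{FF} found rank conditions under which this happens. Their proof represents each group of variables by a measure, compares the marginals of these measures, and glues them together. The purpose of this note is to show that all three steps can be avoided.

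We fix the setting in Section~\ref{ss:setting}, state the theorem in Section~\ref{ss:results}, and compare our proof with earlier work in Section~\ref{ss:previous}.

\subsection{Sparse POPs and their relaxations}\label{ss:setting}
Let the \emph{cliques} $\Delta_1,\dots,\Delta_m$ be sets with union $[n]=\{1,\dots,n\}$. For $\Delta\subseteq[n]$ write $\x_\Delta=(x_k)_{k\in\Delta}$. Each clique carries a polynomial $f_i(\x_{\Delta_i})$ and a vector of polynomials $\g_i(\x_{\Delta_i})$. The POP asks for the infimum $f^*$ of $f=f_1+\dots+f_m$ on
\[
K=\{\x\in\R^n:\ \g_i(\x_{\Delta_i})\ge0\ \text{ for all } i\in[m]\}.
\]
Put $d_i=\max\{1,\lceil\frac12\deg\g_i\rceil\}$ and fix an integer $\omega\ge\max_i d_i$. Let $\mathcal E$ be the set of multi-indices of degree at most $2\omega$ whose support lies in some clique, and let $\mon(\x)=(\x^\alpha)_{\alpha\in\mathcal E}$. A vector $\y\in\R^{\mathcal E}$ has a Riesz functional $L_\y$, moment matrices $\M^t_\Delta(\y)$ and localizing matrices $\M^\omega_{\Delta_i}(\g_i\y)$, all recalled in Section~\ref{ss:matrices}. If $\deg f\le2\omega$, the relaxation of order $\omega$ minimizes $L_\y(f)$ subject to $y_{\mathbf 0}=1$ and
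\begin{equation}\label{e:psd}
\M^\omega_{\Delta_i}(\y)\succeq0,\qquad \M^\omega_{\Delta_i}(\g_i\y)\succeq0\qquad\text{for all } i\in[m].
\end{equation}
We denote its value by $f^*_\omega$.

The \emph{overlaps} are the sets $S_i=\Delta_i\cap(\Delta_1\cup\dots\cup\Delta_{i-1})$, with $S_1=\varnothing$. The cliques have the \emph{running intersection property} if
\begin{equation}\label{e:rip}\tag{RIP}
\text{for every $i\ge2$ there is $j<i$ with } S_i\subseteq\Delta_j .
\end{equation}
For every such $j$ we have $S_i=\Delta_i\cap\Delta_j$, which is how the overlaps are written in \cite{FF}.

\subsection{Main results}\label{ss:results}
Our main contribution is a new proof of the following statement.

\begin{theorem}[{\cite[Theorem~1.1]{FF}}]\label{thm:main}
Suppose that \eqref{e:rip} holds, and let $\y\in\R^{\mathcal E}$ be a nonzero vector satisfying \eqref{e:psd} and
\begin{align}
\rank\M^\omega_{\Delta_i}(\y)&=\rank\M^{\omega-d_i}_{\Delta_i}(\y) &&(1\le i\le m),\label{e:flat-clique}\\
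\rank\M^\omega_{S_i}(\y)&=\rank\M^{\omega-1}_{S_i}(\y) &&(2\le i\le m).\label{e:flat-overlap}
\end{align}
Then there are $r\ge\max_i\rank\M^\omega_{\Delta_i}(\y)$ distinct points $\z_1,\dots,\z_r\in K$ and weights $\lambda_1,\dots,\lambda_r>0$ such that the measure $\sum_k\lambda_k\delta_{\z_k}$ represents $\y$, that is,
\begin{equation}\label{e:atomic}
\y=\lambda_1\mon(\z_1)+\dots+\lambda_r\mon(\z_r).
\end{equation}
\end{theorem}

The proof is in Section~\ref{s:proof}. In Section~\ref{s:recovery} we show that the measure it produces has
\begin{equation}\label{e:upper}
r\le\sum_{i=1}^m\rank\M^\omega_{\Delta_i}(\y)-\sum_{i=2}^m\rank\M^\omega_{S_i}(\y)
\end{equation}
atoms, and in Section~\ref{s:examples} that this bound cannot be lowered in general. The test for finite convergence follows from the theorem as in \cite{FF}.

\begin{corollary}[{\cite[Corollary~1.2]{FF}}]
If \eqref{e:rip} holds and an optimal solution $\y$ of the relaxation satisfies \eqref{e:flat-clique} and \eqref{e:flat-overlap}, then $f^*_\omega=f^*$ and each $\z_k$ in \eqref{e:atomic} minimizes $f$ on $K$.
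\end{corollary}

\begin{proof}
For $\x\in K$ the vector $\mon(\x)$ is feasible for the relaxation, so $f_\omega^*\le f^*$. By \eqref{e:atomic}, $f^*_\omega$ is an average, with positive weights, of the numbers $f(\z_k)\ge f^*$. Hence all these numbers equal $f^*$, and so does $f_\omega^*$.
\end{proof}

\subsection{Relation to previous work}\label{ss:previous}
Earlier rank tests required the overlap matrices to have rank one \cite[Theorem~3.7]{Lasserre}, or all the ranks in \eqref{e:flat-clique} and \eqref{e:flat-overlap} to agree \cite[Theorem~3.5]{NQTZ}. More recent work \cite{Sun} asks when the atoms of a single clique extend to minimizers, assuming that the relaxation is exact. The only proof of Theorem~\ref{thm:main} that we know of is the one in \cite{FF}. After a preliminary argument showing that no clique moment matrix vanishes, it applies three results:
\begin{enumerate}
\item the flat extension theorem of Curto and Fialkow for the $K$-moment problem \cite{CF00,Laurent05}, which gives a measure on each clique;
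\item the uniqueness of representing measures for flat data \cite{Laurent09}, which shows that these measures have equal marginals on the overlaps;
\item Lasserre's gluing lemma \cite[Lemma~6.4]{Lasserre}, followed either by Richter's theorem or by an explicit atomic version of the gluing \cite[\S4.1]{FF}.
\end{enumerate}
We use none of them. Our tools are the Cauchy--Schwarz inequality and the fact that commuting symmetric matrices have a common eigenvector. In particular, the existence statement in (1) is obtained as the case $m=1$.

The saving comes from one observation. Flatness says that the kernel of a moment matrix is large, so it survives any subtraction of a point mass that keeps the matrix positive semidefinite. It is therefore enough to find a \emph{single} atom. As a result, \eqref{e:rip} is applied to one point instead of a family of measures, and the masses on different cliques never have to be matched.

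The separate ingredients are known. The operators in Lemma~\ref{lem:extend} come from the truncated Gelfand--Naimark--Segal construction, which goes back to Putinar \cite{Putinar} and was used by L\'opez Quijorna \cite{LQ} to reprove the Curto--Fialkow theorem; see also \cite{HL}. Inserting that proof into \cite{FF} would replace (1) but leave (2) and (3). The zero set of the kernel is the \emph{variety} of Curto and Fialkow \cite{CF05}. That a point evaluation can be split off at a real zero of the kernel is used by Blekherman \cite[Lemma~2.2 and Corollary~2.3]{Blekherman}. For dense moment problems, maximal point masses are studied in \cite{Schmuedgen}, and atoms are removed one at a time, under other hypotheses, in \cite{KY}. Extending a tuple along an ordering with \eqref{e:rip} is standard for acyclic databases \cite{BFMY}. What we add is the way these ideas are combined into an induction on the sparse vector $\y$ itself.

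\section{Preliminaries}\label{s:prelim}
This section recalls the definitions and restates the rank conditions in terms of polynomials. Throughout, $\Delta$ and $S$ denote subsets, possibly empty, of a clique.

\subsection{Moment and localizing matrices}\label{ss:matrices}
Let $P^t_\Delta$ be the space of real polynomials in $\x_\Delta$ of degree at most $t$, with $P^t_\varnothing=\R$. The Riesz functional is the linear map given by $L_\y(\x^\alpha)=y_\alpha$ for $\alpha\in\mathcal E$. For $t\le\omega$, the moment matrix $\M^t_\Delta(\y)$ is the matrix of the bilinear form
\[
\ip pq=L_\y(pq)
\]
in the monomial basis of $P^t_\Delta$. The localizing matrix $\M^\omega_{\Delta_i}(\g_i\y)$ is block diagonal. It has one block for each entry $g$ of $\g_i$, namely the matrix of $L_\y(gpq)$ on $P_{\Delta_i}^{\omega-\lceil(\deg g)/2\rceil}$. Thus \eqref{e:psd} implies
\begin{equation}\label{e:loc}
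L_\y(gu^2)\ge0\qquad\text{for every entry $g$ of $\g_i$ and every } u\in P^{\omega-d_i}_{\Delta_i}.
\end{equation}

\subsection{Kernels, zeros and flatness}
Assume that $\M^\omega_{\Delta_i}(\y)\succeq0$ for all $i$. Write $\|p\|^2=L_\y(p^2)$, and write $p\equiv q$ if $\|p-q\|=0$. The kernel of $\M_\Delta^\omega(\y)$ and its real zero set are
\[
N_\Delta=\{p\in P^\omega_\Delta:\ p\equiv0\},\qquad
V_\Delta=\{\va\in\R^\Delta:\ p(\va)=0\ \text{ for all }p\in N_\Delta\}.
\]
If $S\subseteq\Delta$, then $N_S=N_\Delta\cap P^\omega_S$, so points of $V_\Delta$ restrict to points of $V_S$. The set of common zeros of the clique kernels is
\[
V(\y)=\{\z\in\R^n:\ \z_{\Delta_i}\in V_{\Delta_i}\ \text{ for all } i\in[m]\}.
\]

The quotient $H_\Delta=P^\omega_\Delta/N_\Delta$ is a Euclidean space, in which $[p]$ denotes the class of $p$. The rank of the Gram matrix $\M^t_\Delta(\y)$ is the dimension of the image of $P^t_\Delta$ in $H_\Delta$. For $1\le d\le\omega$, the equality $\rank\M^\omega_\Delta(\y)=\rank\M^{\omega-d}_\Delta(\y)$ therefore means that
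\begin{equation}\label{e:flat}
P^\omega_\Delta=P^{\omega-d}_\Delta+N_\Delta .
\end{equation}
In this case we call $\Delta$ \emph{$d$-flat}. We say \emph{flat} for $1$-flat. Every $d$-flat set is flat, and so is the empty set.

\section{Proof of Theorem~\ref{thm:main}}\label{s:proof}
We first show that zeros extend from a flat set to a larger flat set (Section~\ref{ss:zeros}). We then prove the theorem by induction on the ranks (Section~\ref{ss:induction}).

\subsection{Extending a zero}\label{ss:zeros}
In both lemmas, $\y$ is any vector whose clique moment matrices are positive semidefinite.

\begin{lemma}\label{lem:riesz}
Let $\Delta$ be $d$-flat and let $\va\in V_\Delta$. There is $u\in P^{\omega-d}_\Delta$ with $\|u\|>0$ such that
\begin{align}
\ip up&=p(\va)&&\text{for all }p\in P^\omega_\Delta,\label{e:repr}\\
pu&\equiv p(\va)\,u&&\text{for all }p\in P^d_\Delta.\label{e:eigen}
\end{align}
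\end{lemma}

\begin{proof}
Evaluation at $\va$ is a nonzero linear functional on $H_\Delta$, so it is the inner product with some $[u]\neq0$. By \eqref{e:flat} we can take $u\in P_\Delta^{\omega-d}$. For $p\in P^d_\Delta$ and $q\in P^{\omega-d}_\Delta$,
\[
\ip{pu}{q}=\ip{u}{pq}=p(\va)q(\va)=\ip{p(\va)u}{q}.
\]
The classes of such $q$ fill $H_\Delta$, which gives \eqref{e:eigen}.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $\Delta$ be flat.
\begin{enumerate}
\item[(a)] If $H_\Delta\ne0$, then $y_{\mathbf 0}>0$.
\item[(b)] If $S\subseteq\Delta$ is flat, then every $\va\in V_S$ extends to some $\vb\in V_\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every class in $H_\Delta$ has a representative in $P^{\omega-1}_\Delta$. For $p,q\in P^{\omega-1}_\Delta$ and $k,l\in\Delta$,
\[
\ip{x_kp}{q}=\ip{p}{x_kq}\qquad\text{and}\qquad\ip{x_kp}{x_lq}=\ip{x_lp}{x_kq}.
\]
By the first identity, $p\equiv0$ implies $x_kp\equiv0$, and $X_k[p]=[x_kp]$ defines a symmetric operator on $H_\Delta$. By the second, these operators commute. Induction on the degree gives $[p]=p(X)[1]$ for all $p\in P^\omega_\Delta$. This proves (a), since $\|1\|^2=y_{\mathbf 0}$.

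For (b), Lemma~\ref{lem:riesz} applied to $S$ gives $u\in P^{\omega-1}_S$ with $\|u\|>0$ and $x_ku\equiv a_ku$ for $k\in S$. Hence the subspace
\[
\{v\in H_\Delta:\ X_kv=a_kv\ \text{ for all }k\in S\}
\]
is nonzero. The commuting symmetric operators $X_k$, $k\in\Delta$, preserve it, so they have a common eigenvector $[q]\neq0$ in it. Its eigenvalues form a point $\vb\in\R^\Delta$ extending $\va$. For $p\in N_\Delta$,
\[
p(\vb)[q]=p(X)q(X)[1]=q(X)[p]=0 .
\]
Thus $\vb\in V_\Delta$.
\end{proof}

\subsection{Removing one atom at a time}\label{ss:induction}
Assume \eqref{e:rip}. Call $\y\in\R^{\mathcal E}$ \emph{admissible} if all $\M^\omega_{\Delta_i}(\y)$ are positive semidefinite and all the sets $\Delta_i$ and $S_i$ are flat. We claim that
\begin{center}
\emph{every admissible $\y$ is a positive combination of vectors $\mon(\z)$ with distinct $\z\in V(\y)$.}
\end{center}
We use induction on $\sum_i\rank\M^\omega_{\Delta_i}(\y)$. If this sum is zero, then $\y=0$ is the empty combination, because every $y_\alpha$ is an entry of a clique moment matrix. Suppose that the sum is positive.

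\smallskip\noindent\emph{Step 1: find a point $\z\in V(\y)$.}
We choose $\z_{\Delta_i}\in V_{\Delta_i}$ for $i=1,\dots,m$ in turn. At stage $i$, the coordinates in $\Delta_i$ that are already fixed are those in $S_i$, and they form a point of $V_{S_i}$. For $i\ge2$ this holds because $S_i$ lies in an earlier clique. For $i=1$ it holds because $y_{\mathbf 0}>0$ by Lemma~\ref{lem:extend}(a), so that $N_\varnothing=0$ and the empty tuple lies in $V_\varnothing$. Lemma~\ref{lem:extend}(b) then supplies the other coordinates in $\Delta_i$.

\smallskip\noindent\emph{Step 2: subtract it.}
Let $u_i$ be given by Lemma~\ref{lem:riesz} for the point $\z_{\Delta_i}\in V_{\Delta_i}$, with $d=1$. Choose an index $h$ for which $\|u_h\|$ is largest, and set
\begin{equation}\label{e:subtract}
\lambda=\|u_h\|^{-2},\qquad \y'=\y-\lambda\,\mon(\z).
\end{equation}
For $p\in P^\omega_{\Delta_i}$, \eqref{e:repr} gives $L_{\y'}(p^2)=\|p\|^2-\lambda\ip{u_i}{p}^2$. By the Cauchy--Schwarz inequality,
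\[
0\le L_{\y'}(p^2)\le L_\y(p^2).
\]
So the moment matrices of $\y'$ are positive semidefinite, and every kernel $N_\Delta$ can only grow when $\y$ is replaced by $\y'$. Hence $V(\y')\subseteq V(\y)$, and $\y'$ is admissible by \eqref{e:flat}. Moreover,
\begin{equation}\label{e:drop}
L_{\y'}(u_h^2)=0,\qquad\text{whereas}\qquad L_\y(u_h^2)=u_h(\z)>0 .
\end{equation}
Thus the rank on $\Delta_h$ drops, and $\z\notin V(\y')$. The induction hypothesis applied to $\y'$ now proves the claim.

\smallskip\noindent\emph{Conclusion.}
The vector $\y$ of Theorem~\ref{thm:main} is admissible, so \eqref{e:atomic} holds with distinct points $\z_k\in V(\y)$. Each $\M^\omega_{\Delta_i}(\y)$ is then a sum of $r$ matrices of rank one, which gives the lower bound on $r$.

It remains to check that $V(\y)\subseteq K$. Let $\z\in V(\y)$ and let $g$ be an entry of $\g_i$. By \eqref{e:flat-clique}, we can take $u$ from Lemma~\ref{lem:riesz} for the point $\z_{\Delta_i}$ with $d=d_i$. By \eqref{e:eigen},
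\[
L_\y(pqu^2)=\ip{pu}{qu}=p(\z)q(\z)\|u\|^2\qquad\text{for all } p,q\in P^{d_i}_{\Delta_i}.
\]
Since $\deg g\le2d_i$, the polynomial $g$ is a sum of such products $pq$. Therefore $g(\z)\|u\|^2=L_\y(gu^2)$, which is nonnegative by \eqref{e:loc}. So $\z\in K$, and the theorem is proved.\qed

\section{Recovering representing measures}\label{s:recovery}
The proof is also an extraction procedure: repeat Steps 1 and 2 until the remainder is zero. One pass through Step 1 is enough if only one minimizer is wanted. We record which atoms can appear and how many. Neither fact was used above.

\subsection{The possible atoms}
The set $V(\y)$ is the maximal support found in \cite[Proposition~4.1]{FF}, as the next statement shows.

\begin{proposition}\label{prop:atoms}
Under the hypotheses of Theorem~\ref{thm:main}, a point is an atom of some finitely atomic representing measure for $\y$ if and only if it lies in $V(\y)$.
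\end{proposition}

\begin{proof}
Step 2 can be started from any point of $V(\y)$. Conversely, if \eqref{e:atomic} holds with positive weights and $p\in N_{\Delta_i}$, then $\sum_k\lambda_kp(\z_k)^2=0$, so $p$ vanishes at every atom.
\end{proof}

\subsection{The number of atoms}
The algorithm of \cite{FF} is designed to use every point of $V(\y)$, and there may be exponentially many. Our procedure uses few. For a similar bound when the marginals are given explicitly, see \cite[Theorem~6]{AK}.

\begin{proposition}\label{prop:count}
Every decomposition produced by Steps 1 and 2 satisfies \eqref{e:upper}.
\end{proposition}

\begin{proof}
Let $F_i$ be the space of functions on $V(\y)$ given by polynomials in $P^\omega_{\Delta_i}$. Number the atoms in order of removal, and let $q_k$ be the polynomial $u_h$ used to remove $\z_k$. By \eqref{e:drop}, $q_k(\z_k)>0$ and $q_k(\z_l)=0$ for $l>k$. So $q_1,\dots,q_r$ are linearly independent on $V(\y)$, and $r\le\dim(F_1+\dots+F_m)$.

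Restriction to $V(\y)$ maps $H_{\Delta_i}$ onto $F_i$. For $i\ge2$ it maps the subspace $H_{S_i}$ into some $F_j$ with $j<i$, by \eqref{e:rip}. Hence $\dim F_1\le\dim H_{\Delta_1}$, and adding $F_i$ to $F_1+\dots+F_{i-1}$ raises the dimension by at most $\dim H_{\Delta_i}-\dim H_{S_i}$. Summing over $i$ gives \eqref{e:upper}.
\end{proof}

If $m=1$, or more generally if all the ranks in \eqref{e:upper} are equal, the upper and lower bounds on $r$ coincide. This recovers the atom counts in \cite{CF00} and \cite[Theorem~3.5]{NQTZ}.

\section{Examples}\label{s:examples}

\subsection{A run of the procedure}
Take the cliques $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\omega=3$. Let $\y$ list the moments of the uniform probability measure on the eight points $(\pm1,\pm1,0,\pm1)$, as in \cite[\S5.2]{FF}. For $\z=(1,1,0,1)$, Lemma~\ref{lem:riesz} gives
\[
u_1=(1+x_1)(1+x_2),\qquad u_2=1+x_2,\qquad u_3=1+x_4 .
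\]
Their squared norms are $4$, $2$ and $2$, so $\lambda=\frac14$ in \eqref{e:subtract}. One complete run is as follows, with ranks and norms computed from the current remainder.
\[
\begin{array}{cccc}
\text{clique ranks}&\z&(\|u_1\|^2,\|u_2\|^2,\|u_3\|^2)&\lambda\\ \hline
(4,2,2)&(1,1,0,1)&(4,2,2)&1/4\\
(3,2,2)&(1,-1,0,1)&(4,2,4)&1/4\\
(2,2,1)&(-1,1,0,-1)&(4,4,2)&1/4\\
(1,1,1)&(-1,-1,0,-1)&(4,4,4)&1/4
\end{array}
\]
The result has four atoms. This is the least possible number, because the first moment matrix has rank four.

\subsection{Sharpness of the upper bound}
Take $n=m$, $\Delta_i=\{i\}$, $\g_i=1$ and $\omega=2$. Choose $t_1,\dots,t_m\in(0,1)$ such that $1,t_1,\dots,t_m$ are linearly independent over $\mathbb Q$. Define $\y$ by $L_\y(1)=1$ and $L_\y(x_i^k)=t_i$ for $1\le k\le4$. The hypotheses of Theorem~\ref{thm:main} hold with clique ranks $2$ and overlap ranks $1$, so \eqref{e:upper} reads $r\le m+1$.

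The kernel $N_{\Delta_i}$ is spanned by $x_i^2-x_i$, so $V(\y)=\{0,1\}^m$. By Proposition~\ref{prop:atoms}, in any decomposition \eqref{e:atomic} each of the numbers $1,t_1,\dots,t_m$ is a sum of some of the weights. Their independence over $\mathbb Q$ forces $r\ge m+1$. The procedure therefore returns exactly $m+1$ of the $2^m$ possible atoms, and no representing measure has fewer.

\begin{thebibliography}{99}

\bibitem{AK} A.~Atserias and P.~G. Kolaitis. Structure and complexity of bag consistency. arXiv:2012.12126, 2020.

\bibitem{BFMY} C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis. On the desirability of acyclic database schemes. \emph{J. ACM}, 30:479--513, 1983.

\bibitem{Blekherman} G.~Blekherman. Nonnegative polynomials and sums of squares. \emph{J. Amer. Math. Soc.}, 25:617--635, 2012. arXiv:1010.3465.

\bibitem{CF00} R.~E. Curto and L.~A. Fialkow. The truncated complex $K$-moment problem. \emph{Trans. Amer. Math. Soc.}, 352:2825--2855, 2000.

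\bibitem{CF05} R.~E. Curto and L.~A. Fialkow. Truncated $K$-moment problems in several variables. \emph{J. Operator Theory}, 54:189--226, 2005.

\bibitem{FF} G.~Fantuzzi and F.~Fuentes. Finite convergence and minimizer extraction in moment relaxations with correlative sparsity. arXiv:2502.01410, 2025.

\bibitem{HL} D.~Henrion and J.~B. Lasserre. Detecting global optimality and extracting solutions in GloptiPoly. In \emph{Positive Polynomials in Control}, pages 293--310. Springer, 2005.

\bibitem{KY} S.~Kang and H.~Yang. Simplicial regularizability of the pseudo-moment cone and Carath\'eodory-type atomic decomposition of moment matrices. arXiv:2605.06854, 2026.

\bibitem{Lasserre} J.~B. Lasserre. Convergent SDP-relaxations in polynomial optimization with sparsity. \emph{SIAM J. Optim.}, 17:822--843, 2006.

\bibitem{Laurent05} M.~Laurent. Revisiting two theorems of Curto and Fialkow on moment matrices. \emph{Proc. Amer. Math. Soc.}, 133:2965--2976, 2005.

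\bibitem{Laurent09} M.~Laurent. Sums of squares, moment matrices and optimization over polynomials. In \emph{Emerging Applications of Algebraic Geometry}, pages 157--270. Springer, 2009.

\bibitem{LQ} M.~L\'opez Quijorna. Detecting optimality and extracting solutions in polynomial optimization with the truncated GNS construction. arXiv:1704.02034, 2017.

\bibitem{NQTZ} J.~Nie, Z.~Qu, X.~Tang, and L.~Zhang. A characterization for tightness of the sparse Moment-SOS hierarchy. arXiv:2406.06882, 2024.

\bibitem{Putinar} M.~Putinar. A dilation theory approach to cubature formulas. \emph{Expo. Math.}, 15:183--192, 1997.

\bibitem{Schmuedgen} K.~Schm\"udgen. The multi-dimensional truncated moment problem: maximal masses. \emph{Methods Funct. Anal. Topology}, 21:266--281, 2015.

\bibitem{Sun} H.~Sun. Global extendability of local atoms in sparse moment relaxations. arXiv:2610.17371, 2026.

\bibitem{Waki} H.~Waki, S.~Kim, M.~Kojima, and M.~Muramatsu. Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity. \emph{SIAM J. Optim.}, 17:218--242, 2006.

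\end{thebibliography}

\end{document}
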